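\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\SC}{\mathsf{SC}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}
\title{Efficient Reinforcement Learning from Realizability Alone\\ Requires a Small Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
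\maketitle

\begin{abstract}
Q-learning is sample efficient when the optimal Q function is Lipschitz in a metric with a small covering number, with no assumption on the dynamics [Song, Sun'19]. If the optimal Q function is instead linear in given features, every algorithm may need exponentially many samples [Weisz, Amortila, Szepesv\'ari'21]. In this work, we show that among symmetric convex function classes the metric case is, up to quasi-polynomial bounds, the only tractable one. If some algorithm learns all MDPs realized by such a class with a number of samples quasi-polynomial in the horizon, the number of actions and the inverse accuracy, then the class consists of Lipschitz functions on a metric space with quasi-polynomial covering numbers. Hence model-free Q-learning on a net also learns it with quasi-polynomially many samples. This holds even if the first algorithm has a simulator and knows the transitions. For unrestricted action sets we give sharper bounds. In particular, for every kernel the sample complexity at long horizons is exponential in the doubling dimension of the kernel metric.
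\end{abstract}

\section{Introduction}

Guarantees for Reinforcement Learning (RL) with function approximation come in two kinds. The first kind restricts how the function class interacts with the dynamics, for example through Bellman rank \cite{jkals17} or bilinear structure \cite{dkllmsw21}, or works with a class of models \cite{fkqr21}. The second kind assumes only \emph{realizability}: the optimal Q function $Q^*$ lies in a known class. Realizability is the natural analogue of the usual assumption in supervised learning, and it is what one hopes for when choosing an architecture for Q-learning.

For stochastic MDPs, the basic positive result of the second kind is due to Song and Sun \cite{ss19}. Building on \cite{jabj18}, they show that if $Q^*$ is Lipschitz in a known metric, then optimistic Q-learning on an $\epsilon$-net learns at a cost governed by the covering number. Related results cover state aggregation \cite{dvz19} and adaptive discretization \cite{sby19,ck20}. These methods generalize only between nearby points, so their cost is exponential in the dimension. In supervised learning and bandits one avoids this cost by using classes that extrapolate, such as linear functions or kernels. This also works in deterministic systems \cite{wv13}. However, answering a question from \cite{dkwy20}, the works \cite{was21,wwk21,wsg22} construct feature vectors for which a linear $Q^*$ is exponentially hard to learn. These constructions rely on specially designed features. They leave open whether some other feature set, kernel or norm would let RL do fundamentally better than nearest neighbors.

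In this work, we show that none does. We consider an arbitrary bounded symmetric convex class $\F$ on an arbitrary feature space $\Z$. Examples are linear functions with any norm constraint on any dictionary of feature vectors, kernel balls, and balls in H\"older, Sobolev, bounded variation and Barron spaces. Every such class is trivially Lipschitz in the metric $D(z,z')=\sup_{f\in\F}|f(z)-f(z')|$. Replacing $\F$ by all $D$-Lipschitz functions can make regression exponentially harder. Our main result (Theorem~\ref{thm:main}) says that it cannot have this effect on RL:
\begin{quote}
\emph{Realizability in $\F$ permits RL with quasi-polynomially many samples if and only if $(\Z,D)$ has quasi-polynomial covering numbers.}
\end{quote}
As in the literature on linear $Q^*$, the sample complexity is taken in the worst case over MDPs and over the known map from state-action pairs to features. The ``only if'' direction holds for learners that have a simulator, know the transitions, and may pay for the number of actions. So planning, resets and any cleverer use of $\F$ do not enlarge the family of tractable classes beyond those handled by the Net-based Q-learning (\textsc{NbQl}) algorithm of \cite{ss19}. Our second result (Theorem~\ref{thm:sharp}) is sharper when the number of actions is unrestricted. It extends the $2^{\Omega(\min\{H,d\})}$ lower bound of \cite{was21} from the $d$-dimensional Euclidean ball to every kernel on every feature set, with $d$ now the doubling dimension.

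The difficulty is that we are handed the class, know only that its covering number is large, and must build hard MDPs that it realizes \emph{exactly}. We first find many functions in $\F$, each large at its own point and smaller by a constant factor at the points of the others. The smaller values would ordinarily reveal which function is the true one. We cancel this information exactly, using random sets of available actions whose law comes from a fixed point theorem. For few actions we prove a Ramsey-type dichotomy: the class simulates either a binary tree with one rewarding leaf, as in \cite{kal16}, or the linear instance of \cite{wsg22}. Thus two known hard examples account for the intractability of every symmetric convex class.

\section{Preliminaries}

We consider episodic MDPs with horizon $H$, finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$ and a fixed initial state $x_1$. No bound below depends on the number of states. Taking action $a$ in state $x$ at step $h$ gives a random reward in $[-1,1]$ with mean $r_h(x,a)$, and a next state drawn from $\P_h(\cdot|x,a)$. The optimal value functions are determined by $V^*_{H+1}=0$ and
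\begin{align*}
Q_h^*(x,a)=r_h(x,a)+[\P_hV^*_{h+1}](x,a),\qquad V_h^*(x)=\max_a Q_h^*(x,a),
\end{align*}
where $[\P_hV](x,a)=\E_{x'\sim\P_h(\cdot|x,a)}V(x')$. The \emph{suboptimality} of a policy $\pi$ with value function $V^\pi$ is
\begin{align}\label{eq:gap}
V_1^*(x_1)-V_1^\pi(x_1)=\E\nolimits^{\pi}\Big[\sum_{h=1}^H \big(V_h^*(x_h)-Q_h^*(x_h,a_h)\big)\Big].
\end{align}

Let $\Z$ be any nonempty set. A \emph{ball} is a nonempty convex set $\F$ of functions $\Z\to[-1,1]$ with $\F=-\F$. We often use that $\sum_i c_if_i\in\F$ whenever $f_i\in\F$ and $\sum_i|c_i|\le1$. A \emph{kernel ball} has the form $\{z\mapsto\langle v,\varphi(z)\rangle:\|v\|\le1\}$, where $\varphi$ maps $\Z$ into the unit ball of a Hilbert space. Our only assumption on the MDP is the following.

\begin{assumption}[Realizable $Q^*$]\label{ass:real}
The learner is given feature maps $\psi_h:\mathcal S_h\times\mathcal A\to\Z$, and for each $h$ there is an unknown $f_h\in\F$ with $Q_h^*(x,a)=f_h(\psi_h(x,a))$ for all $(x,a)$.
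\end{assumption}

Values of size up to $H$ can be brought to this normalization by dividing the rewards by $H$. The ball induces the pseudometric
\begin{align*}
D(z,z')=\sup_{f\in\F}|f(z)-f(z')|.
\end{align*}
Assumption~\ref{ass:real} implies that $Q_h^*$ is $1$-Lipschitz in the distance $D$ between features, which is the assumption of \cite{ss19}. Let $\N_\epsilon\subset\Z$ be a smallest $\epsilon$-net of $(\Z,D)$, and let $N(\epsilon)$ be its size, possibly infinite. We measure the \emph{doubling dimension above scale $\epsilon$} by
\begin{align*}
d(\epsilon)=\sup\big\{\log|W| ~:~ W\subset\Z\text{ finite},\ r\ge\epsilon,\ r\le D(w,w')\le4r\text{ for all distinct }w,w'\in W\big\}.
\end{align*}
For $r\ge\epsilon$, a maximal $r$-separated subset of a metric ball of radius $2r$ is an $r$-net of it with at most $2^{d(\epsilon)}$ points. The diameter of $\Z$ is at most $2$, so repeated halving gives the second inequality below. The first is the usual comparison of packing and covering. For $\epsilon\in(0,1)$,
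\begin{align}\label{eq:cover}
d(3\epsilon)\le\log N(\epsilon)\le d(\epsilon)\,\lceil\log(2/\epsilon)\rceil .
\end{align}

To make our lower bounds strong, we define sample complexity for a powerful learner. It knows $\F$, the feature maps \emph{and the transitions}. It may adaptively query any $(h,x,a)$ for a fresh sample of the reward, and finally it outputs a policy. Let $\SC(A,H,\epsilon)$ be the least $q$ such that some learner making at most $q$ queries has expected suboptimality at most $\epsilon$ for all MDPs and feature maps that satisfy Assumption~\ref{ass:real}, with at most $A$ actions and horizon at most $H$. We write $A=\infty$ when the number of actions is unrestricted.

Our upper bound is for an online learner, which knows neither the rewards nor the transitions. It plays policies $\pi_1,\dots,\pi_K$ in $K$ episodes, and
$\textsc{Regret}=\sum_{k=1}^K\big(V_1^*(x_1)-V_1^{\pi_k}(x_1)\big)$.

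\medskip\noindent{\bf Notations.}
We write $[n]=\{1,\dots,n\}$, and $a=b\pm\epsilon$ means $|a-b|\le\epsilon$. The base of $\log$ is $2$, and $\I[\cdot]$ is the indicator. A quantity is \emph{quasi-polynomial} in some parameters if it is at most $2^{\log^{O(1)}X}$, where $X\geq 2$ is their product.

\section{Algorithm}

Algorithm~\ref{alg:main} is \textsc{NbQl} \cite{ss19} run in the induced metric. We use a constant learning rate, which permits a short self-contained analysis with random rewards. Let $\phi_h(x,a)$ be a point of $\N_\epsilon$ nearest to $\psi_h(x,a)$. The algorithm stores one number $Q_h(z)$ for each step $h$ and each $z\in\N_\epsilon$. From the current table it computes
\begin{align*}
V_h(x)=\min\big\{1,\ \max_a Q_h(\phi_h(x,a))\big\},\qquad V_{H+1}=0 .
\end{align*}
It uses $\F$ only through $D$, and it never fits a function from $\F$.

\begin{algorithm}[t]
\caption{\textsc{NbQl} in the metric induced by $\F$}\label{alg:main}
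\begin{algorithmic}[1]
\State $T\gets HK$, \quad $\iota\gets\ln(N(\epsilon)T/\epsilon)$, \quad $\alpha\gets\epsilon^2/(18\iota)$
\State $Q_h(z)\gets1+3\epsilon$ for all $h\in[H]$ and $z\in\N_\epsilon$
\For{episode $k=1\to K$}
  \For{step $h=1\to H$}
    \State {\bf Take} $a_h\in\arg\max_aQ_h(\phi_h(x_h,a))$ and set $z\gets\phi_h(x_h,a_h)$
    \State {\bf Receive} the reward $R_h$ and the state $x_{h+1}$
    \State $Q_h(z)\gets(1-\alpha)Q_h(z)+\alpha\,\big(R_h+V_{h+1}(x_{h+1})+3\epsilon\big)$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The following guarantee is a version of the results of \cite{ss19,dvz19} and is not new. For completeness we prove it in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $\epsilon\in(0,1/2]$ and $N=N(\epsilon)<\infty$. Under Assumption~\ref{ass:real}, Algorithm~\ref{alg:main} satisfies
$\E[\textsc{Regret}]\le 90NH\iota/\epsilon^2+5\epsilon T$.
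Returning the policy of a uniformly random episode therefore gives
\begin{align}\label{eq:upper}
\SC(\infty,H,6\epsilon H)\le O\big(HN\epsilon^{-3}\log(HN/\epsilon)\big).
\end{align}
\end{proposition}

\section{Analysis}

Our main result is a converse to Proposition~\ref{prop:upper} that holds for every ball. The parameter $b$ stands for any measure of the size of $\F$ that the sample complexity is allowed to depend on, such as its number of parameters.

\begin{theorem}[main result]\label{thm:main}
For every integer $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $\F$ be any ball and let $b\ge2$. Suppose that
\begin{align}\label{eq:hyp}
\log\SC(A,H,\epsilon)\le\log^\kappa(bAH/\epsilon)\qquad\text{for all finite }A\ge2,\ H\ge1\text{ and all }\epsilon\in(0,1).
\end{align}
Then for all $\epsilon\in(0,1)$,
\begin{align*}
\log N(\epsilon)\le C_\kappa\log^{19(\kappa+1)(\kappa+2)}(b/\epsilon).
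\end{align*}
\end{theorem}

The proof uses \eqref{eq:hyp} only for MDPs with deterministic transitions, with $f_1=\dots=f_H$, and with $A$ and $H$ polylogarithmic in $b/\epsilon$.

\begin{corollary}\label{cor:equiv}
For any family of balls $(\F_b)_{b\ge2}$, the following are equivalent.
\begin{enumerate}
\item[(i)] With a simulator and known transitions, an $\epsilon$-optimal policy can be learned from a number of samples quasi-polynomial in $b,A,H,1/\epsilon$.
\item[(ii)] The covering number $N(\epsilon)$ is quasi-polynomial in $b,1/\epsilon$.
\item[(iii)] Online, and for any number of actions, \textsc{NbQl} with a suitable net reaches expected average regret $\epsilon$ in a number of episodes quasi-polynomial in $b,H,1/\epsilon$.
\end{enumerate}
\end{corollary}

Indeed, Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), and Proposition~\ref{prop:upper} at scale $\epsilon/(6H)$ gives (ii)$\Rightarrow$(iii). A simulator can generate episodes, so (iii)$\Rightarrow$(i).

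With unrestricted action sets, as in \cite{ss19}, we obtain much better exponents. We also match the accuracy in \eqref{eq:upper} up to an absolute constant.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c,C>0$ such that for every ball, every $H\ge1$ and every $\epsilon\in(0,1/2]$ with $d(\epsilon)\ge C$,
\begin{align}\label{eq:general}
\SC(\infty,H,10^{-5}\epsilon H)\ge c\cdot2^{\,c\min\{H,\sqrt{d(\epsilon)}\}} .
\end{align}
For every kernel ball, under the same conditions,
\begin{align}\label{eq:kernel}
\SC(\infty,H,10^{-5}\epsilon H)\ge c\cdot2^{\,c\min\{H,\,d(\epsilon)\}} .
\end{align}
\end{theorem}

By \eqref{eq:cover}, the upper bound \eqref{eq:upper} is $(1/\epsilon)^{O(d(\epsilon))}H\log (2H)$. So for every kernel, at fixed $\epsilon$ and long horizons, both bounds are exponential in the doubling dimension. Theorem~\ref{thm:sharp} also gives a dichotomy for each fixed ball. If $(\Z,D)$ is totally bounded, then $\SC(\infty,H,\epsilon H)=O(H\log H)$ for each fixed $\epsilon$ as $H\to\infty$. Otherwise $d(\epsilon)=\infty$ for small $\epsilon$, and $\SC(\infty,H,\epsilon H)\geq 2^{\Omega(H)}$ for some fixed $\epsilon$.

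Neither symmetry nor convexity can be dropped from Theorem~\ref{thm:main}. The nondecreasing functions $[0,1]\to[-1,1]$ form a convex class with $N(1)=\infty$, yet choosing the action with the largest feature is optimal. The coordinate functions on $\{\pm1\}^b$ and their negatives form a symmetric class with $N(1)=2^b$. For this class a learner recovers $Q_H^*,\dots,Q_1^*$ in turn with polynomially many samples, by querying pairs at which two surviving candidates disagree.

Some gap between \eqref{eq:general} and \eqref{eq:kernel} is also to be expected. For symmetric convex bodies $X,Y\subset\R^n$, let $N(X,Y)$ be the number of translates of $Y$ needed to cover $X$, and let $X^\circ$ be the polar of $X$. Pietsch's duality conjecture asserts that $\log N(X,Y)\le C\log N(Y^\circ,cX^\circ)$ for absolute constants $c,C>0$. A recent preprint \cite{openai26} gives counterexamples to it, and in Appendix~\ref{app:duality} we prove the following.

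\begin{proposition}\label{prop:duality}
If \eqref{eq:kernel} held for all balls, with any absolute constants $c,C$, then Pietsch's duality conjecture would be true.
\end{proposition}

We now state the lemmas behind the two theorems. Their proofs are in the appendix. All of our hard instances are built in the same way: we choose the transitions and the desired $Q^*$ first, and let the Bellman equation define the rewards. Realizability is then automatic, and the task is to make the rewards uninformative.

\begin{lemma}[hiding a parameter]\label{lem:hide}
Fix transitions and feature maps with $A$ actions and horizon $H$. Let $\theta$ be uniform on a finite set, and let $f_h^\theta\in\F$. Put $q_h^\theta=f_h^\theta\circ\psi_h$, $v_h^\theta(x)=\max_aq_h^\theta(x,a)$, $v^\theta_{H+1}=0$ and
\begin{align*}
r_h^\theta=q_h^\theta-\P_hv_{h+1}^\theta .
\end{align*}
Suppose $|r_h^\theta|\le1$, and let $\mathcal M_\theta$ be the MDP with $\pm1$ rewards of mean $r_h^\theta$. Then $Q_h^*=q_h^\theta$ in $\mathcal M_\theta$. Suppose further that:
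\begin{enumerate}
\item[(a)] there are numbers $\bar r_h(x,a)\in[-1,1]$ with $\E_\theta|r_h^\theta(x,a)-\bar r_h(x,a)|\le\tau$ for all $(h,x,a)$;
\item[(b)] the suboptimality of each policy $\pi$ in $\mathcal M_\theta$ is at least $\Delta\cdot e(\theta,\pi)$, where $e(\theta,\pi)\in[0,1]$ and $\E_\theta e(\theta,\pi)\ge\mu$.
\end{enumerate}
Then $\SC(A,H,\epsilon)>\mu/\tau$ for every $\epsilon<\Delta\mu/2$.
\end{lemma}

The link between covering numbers and hard instances is the following structure.

\begin{definition}
A \emph{spike system} of size $n$, height $\gamma>0$ and leak $\delta$ consists of $n$ points $z_i\in\Z$ and $n$ functions $g_i\in\F$ with $g_i(z_i)=\gamma$ and $|g_i(z_j)|\le\delta\gamma$ for all $j\ne i$.
\end{definition}

The height can always be lowered by scaling the functions.

\begin{lemma}[packings contain spikes]\label{lem:spikes}
There is an absolute constant $C$ such that the following holds for all $n\ge2$. Let $W\subset\Z$ be a finite set with all pairwise distances in $[r,4r]$, where $r>0$. If $\log|W|\ge C\log^2n$, then $\F$ has a spike system of size $n$, height $r/1000$ and leak $1/8$. For a kernel ball, $\log|W|\ge C\log n$ suffices.
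\end{lemma}

This lemma is in the spirit of the comparisons between packing and convexified packing in \cite{bpst89,amst04,milman07}, whose constants depend on the dimension or on the $K$-convexity of the norm. We need a bound free of both, and a two-sided conclusion. We first use the absence of spikes to represent half of $W$ in a simplex of dimension $O(n)$. We then run an entropy increment argument in that simplex.

A leak of $1/8$ is large. In a bandit, the values $g_i(z_j)$ may identify $i$ after a number of samples logarithmic in $n$. The next lemma shows that a horizon of order $\log n$ suffices to erase this information, whatever these values are.

\begin{lemma}[erasing the leak]\label{lem:menu}
If $\F$ has a spike system of size $n+1\ge15$, height $\gamma$ and leak $1/8$, then for every $H\ge1$,
\begin{align*}
\SC(n+1,H,\gamma H/100)>\tfrac1{14}\min\{n,2^{\lfloor H/2\rfloor}\}.
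\end{align*}
\end{lemma}

This construction uses as many actions as there are spikes, so Theorem~\ref{thm:main} needs more. Say that a collection of functions \emph{$\eta$-distinguishes} a set of points if, for any two of the points, one of the functions differs on them by at least $\eta$. We show that either the leak can be made negligible, or few functions distinguish very many points.

\begin{lemma}[dichotomy]\label{lem:dichotomy}
Let $s\ge4$ and $k\ge2$ be integers and let $\gamma\in(0,1]$. Put
\begin{align*}
\eta=\gamma2^{-s-2},\qquad R=\lfloor(3/\eta)^s\rfloor+1,\qquad B=24\cdot2^sR .
\end{align*}
If $\F$ has a spike system of size $(4k)^sB$, height $\gamma$ and leak $1/8$, then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\F$ has a spike system of size $2^s$, height $\gamma/4$ and leak $2^{-s}$.
\item[(b)] Some collection of at most $\lceil2B\ln k\rceil$ functions in $\F$ $\eta$-distinguishes $k$ points.
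\end{enumerate}
\end{lemma}

Each alternative gives a lower bound that is exponentially larger than the number of actions.

\begin{lemma}[trees]\label{lem:tree}
Let $s\ge4$. If $\F$ has a spike system of size $2^s$, height $\gamma$ and leak $2^{-s}$, then $\SC(2,s,\gamma/(10s))>2^{s-2}$.
\end{lemma}

\begin{lemma}[cubes]\label{lem:cube}
Let $p$ be an integer larger than a suitable absolute constant, and let $\eta\in[2^{-p},1]$. If some collection of at most $2^p$ functions in $\F$ $\eta$-distinguishes $2^{p^8}$ points, then
\begin{align*}
\SC\big(p+1,\ p(p+1),\ \eta^2/p^6\big)>2^{p/10}.
\end{align*}
\end{lemma}

\subsection{Sample Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon\in(0,1)$. Let $\ell=\lceil\log(b/\epsilon)\rceil+\ell_0$, where the integer $\ell_0$ depends only on $\kappa$ and is large enough for all the estimates below. Set
\begin{align*}
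\gamma=\epsilon/1000,\qquad s=\ell^{\kappa+1},\qquad p=s^{\kappa+2},\qquad k=2^{p^8},
\end{align*}
and define $\eta,R,B$ as in Lemma~\ref{lem:dichotomy}. Since $\gamma\ge2^{-\ell}$,
\begin{align}\label{eq:params}
\log(1/\eta)\le s+\ell+2,\qquad \log B\le s(s+\ell+4)+s+6\le2s^2 .
\end{align}
We rule out both alternatives of that lemma.

If (a) held, Lemma~\ref{lem:tree} would give $\SC(2,s,\gamma/(40s))>2^{s-2}$. By \eqref{eq:hyp},
\begin{align*}
\ell^{\kappa+1}-2<\log^\kappa(80bs^2/\gamma)\le(3\ell)^\kappa,
\end{align*}
which is false.

Suppose that (b) held. By \eqref{eq:params} and $p\ge s^3$, we have $\eta\ge2^{-p}$ and $\lceil2B\ln k\rceil\le2^{2s^2+1}p^8\le2^p$. So Lemma~\ref{lem:cube} would apply. By \eqref{eq:hyp},
\begin{align*}
s^{\kappa+2}/10<\log^\kappa\big(bp^7(p+1)^2/\eta^2\big)\le(3s)^\kappa,
\end{align*}
which is also false.

We have $\log((4k)^sB)\le s(p^8+2)+2s^2\le p^9$. By Lemma~\ref{lem:dichotomy}, therefore, $\F$ has no spike system of size $2^{p^9}$ and leak $1/8$ with height at least $\gamma$. Lemma~\ref{lem:spikes} now gives $d(\epsilon)\le Cp^{18}$. By \eqref{eq:cover},
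\begin{align*}
\log N(\epsilon)\le Cp^{18}\ell\le p^{19}=\ell^{19(\kappa+1)(\kappa+2)} .
\end{align*}
Since $\ell\le(\ell_0+2)\log(b/\epsilon)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $d=d(\epsilon)$. Lemma~\ref{lem:spikes} gives a spike system of height $\epsilon/1000$, leak $1/8$ and size $\lfloor2^{c'\sqrt d}\rfloor$, for an absolute constant $c'>0$. For a kernel ball the size is $\lfloor2^{c'd}\rfloor$. If $d=\infty$, every size is available. The size is at least $15$ when $d$ exceeds a large constant, so Lemma~\ref{lem:menu} gives both bounds.
\end{proof}

\section{Conclusion}

We showed that for symmetric convex classes, realizability of $Q^*$ makes RL quasi-polynomially tractable exactly when the class induces a metric with quasi-polynomial covering numbers. In that case model-free Q-learning on a net already suffices. Further structure in the class, such as smoothness, may still improve the rates. But to move the boundary of tractability one must restrict the dynamics or the feature map, or use a class that is not a ball.

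We did not optimize the exponent in Theorem~\ref{thm:main}. The best dependence on $d(\epsilon)$ in \eqref{eq:general} remains open, as does the gap between $2^{\Omega(d)}$ and $(1/\epsilon)^{O(d)}$ for kernels.

\begin{thebibliography}{DKLLMSW21}\small

\bibitem[ABCH97]{abch97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.

\bibitem[AMS04]{ams04} S.~Artstein, V.~Milman, and S.~J. Szarek. Duality of metric entropy. \emph{Ann. of Math.}, 159:1313--1328, 2004.

\bibitem[AMST04]{amst04} S.~Artstein, V.~Milman, S.~J. Szarek, and N.~Tomczak-Jaegermann. On convexified packing and entropy duality. \emph{Geom. Funct. Anal.}, 14:1134--1141, 2004.

\bibitem[BPST89]{bpst89} J.~Bourgain, A.~Pajor, S.~J. Szarek, and N.~Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, 1989.

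\bibitem[CK20]{ck20} T.~Cao and A.~Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. In \emph{NeurIPS}, 2020.

\bibitem[DKL+21]{dkllmsw21} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. In \emph{ICML}, 2021.

\bibitem[DKWY20]{dkwy20} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.

\bibitem[DVZ19]{dvz19} S.~Dong, B.~Van Roy, and Z.~Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

\bibitem[EH89]{eh89} P.~Erd\H{o}s and A.~Hajnal. Ramsey-type theorems. \emph{Discrete Appl. Math.}, 1989.

\bibitem[FKQR21]{fkqr21} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

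\bibitem[FPS19]{fps19} J.~Fox, J.~Pach, and A.~Suk. Erd\H{o}s--Hajnal conjecture for graphs with bounded VC-dimension. \emph{Discrete Comput. Geom.}, 2019.

\bibitem[JABJ18]{jabj18} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~Jordan. Is Q-learning provably efficient? In \emph{NeurIPS}, 2018.

\bibitem[JKA+17]{jkals17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem[KAL16]{kal16} A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. In \emph{NeurIPS}, 2016.

\bibitem[Mil06]{milman07} E.~Milman. A remark on two duality relations. arXiv:math/0603461, 2006.

\bibitem[Ope26]{openai26} OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, \url{github.com/openai/math}, 2026.

\bibitem[SBY19]{sby19} S.~Sinclair, S.~Banerjee, and C.~L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2019.

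\bibitem[SS19]{ss19} Z.~Song and W.~Sun. Efficient model-free reinforcement learning in metric spaces. arXiv preprint, 2019.

\bibitem[WAS21]{was21} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.

\bibitem[WSG22]{wsg22} G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In \emph{ALT}, 2022.

\bibitem[WV13]{wv13} Z.~Wen and B.~Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. arXiv:1307.4847, 2013.

\bibitem[WWK21]{wwk21} Y.~Wang, R.~Wang, and S.~Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section*{Appendix}
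\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Fix $h$ and $z\in\N_\epsilon$. Let $(x^i,a^i,R^i,y^i)$ be the state, action, reward and next state at the $i$-th update of $Q_h(z)$, and let $V^i_{h+1}$ be the value estimate used in it. With $w_i=\alpha(1-\alpha)^{t-i}$, after $t\ge0$ updates we have
\begin{align}\label{eq:unroll}
Q_h(z)=3\epsilon+(1-\alpha)^t+\sum_{i=1}^tw_i\big(R^i+V^i_{h+1}(y^i)\big).
\end{align}
Let $\xi_i=R^i+V^*_{h+1}(y^i)-Q_h^*(x^i,a^i)$, and set $\xi_i=0$ if there is no $i$-th update. These are martingale differences bounded by $3$, and $\sum_iw_i^2\le\alpha$. By the Azuma--Hoeffding inequality,
\begin{align*}
\Pr\Big[\sum_{i\le t}w_i\xi_i<-\epsilon\Big]\le e^{-\epsilon^2/(18\alpha)}=\frac{\epsilon}{NT}.
\end{align*}
So with probability at least $1-\epsilon$, none of these events occurs for any $h$, $z$ and $t\in[K]$. Assume this.

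We show by backward induction on $h$ that at all times $Q_h(\phi_h(x,a))\ge Q_h^*(x,a)$ for all $(x,a)$, and hence $V_h\ge V_h^*$. If $\phi_h(x,a)=z$, then $Q_h^*(x^i,a^i)\ge Q_h^*(x,a)-2\epsilon$. By \eqref{eq:unroll} and the induction hypothesis,
\begin{align*}
Q_h(z)\ge3\epsilon+(1-\alpha)^t+\sum_{i=1}^tw_i\big(Q_h^*(x,a)-2\epsilon\big)-\epsilon\ge Q_h^*(x,a),
\end{align*}
where we used $Q_h^*\le1$ and $(1-\alpha)^t+\sum_iw_i=1$.

In particular every entry stays at least $-1$, so its net decrease is at most $2+3\epsilon\le5$. An update decreases the entry by $\alpha(Q_h(z)-R_h-V_{h+1}(x_{h+1})-3\epsilon)$, and the greedy choice gives $V_h(x_h)\le Q_h(z)$. Writing a superscript $k$ for episode $k$ and for the tables at its start,
\begin{align*}
\sum_k\Big(V_1^*(x_1)-\sum_hR_h^k\Big)\le\sum_{k,h}\big(V_h^k(x_h^k)-R_h^k-V_{h+1}^k(x_{h+1}^k)\big)\le\frac{5NH}{\alpha}+3\epsilon T .
\end{align*}
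On the failure event the left side is at most $2T$. Taking expectations proves the regret bound. For a suitable $K=O(N\epsilon^{-3}\log(HN/\epsilon))$ this bound is at most $6\epsilon HK$, which gives \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
The functions $q_h^\theta$ solve the Bellman optimality equations, so $Q_h^*=q_h^\theta$ and Assumption~\ref{ass:real} holds. Consider a learner that makes at most $\mu/\tau$ queries. Run it on $\mathcal M_\theta$ and on the MDP with $\pm1$ rewards of mean $\bar r$. Use the same internal randomness in both runs, and generate the $t$-th reward in both by thresholding the same uniform variable.

The second run is independent of $\theta$. By (a), the runs first differ at the $t$-th reward with probability at most $\tau/2$. So their outputs $\pi$ and $\bar\pi$ differ with probability at most $\mu/2$. Hence
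\begin{align*}
\E e(\theta,\pi)\ge\E e(\theta,\bar\pi)-\mu/2\ge\mu/2,
\end{align*}
and for some $\theta$ the expected suboptimality is at least $\Delta\mu/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spikes}}

We first show that it is enough to find spikes on top of constant offsets.

\begin{claim}\label{cla:offset}
Let $z_0,\dots,z_n\in\Z$, $f_0,\dots,f_n\in\F$ and $b_0,\dots,b_n\in\R$ satisfy $f_i(z_i)-b_i\ge\gamma>0$ and $|f_i(z_j)-b_i|\le\gamma/20$ for $j\ne i$. Then $\F$ has a spike system of size $n$, height $2\gamma/5$ and leak $1/8$.
\end{claim}

\begin{proof}
Renumber so that $|b_0|$ is largest. For $i\in[n]$ let $g_i=\frac12(f_i-\frac{b_i}{b_0}f_0)\in\F$, with $0/0=0$. Then $g_i(z_i)\ge19\gamma/40$, and $|g_i(z_j)|\le\gamma/20$ for $j\in[n]\setminus\{i\}$. Scale each $g_i$ down so that $g_i(z_i)=2\gamma/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spikes}]
Suppose that the desired spike system does not exist. Let $m=n+1$ and $\gamma=r/400$. For a finitely supported signed measure $y$ on $\Z$, let $\langle f,y\rangle$ be the integral of $f$, and define the seminorm $\|y\|=\sup_{f\in\F}\langle f,y\rangle$. Fix $o\in W$, and let $y_w$ be the point mass at $w$ minus the point mass at $o$. Then $\|y_w\|\le4r$, and $\|y_w-y_{w'}\|\ge r$ for distinct $w,w'\in W$.

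\medskip\noindent{\bf Step 1: half of $W$ is close to a simplex of small dimension.}
Draw $w_1,\dots,w_{2m}$ independently and uniformly from $W$. Call an index $i$ \emph{exposed} if some $f\in\F$ has $\langle f,y_{w_i}\rangle\ge\gamma$ and $|\langle f,y_{w_j}\rangle|\le\gamma/20$ for all $j\ne i$. By Claim~\ref{cla:offset} with offsets $f(o)$, fewer than $m$ indices are exposed. By symmetry, the last index is exposed with probability less than $1/2$. So we can fix $w_1,\dots,w_{2m-1}$ and a set $W'\subset W$ with $|W'|\ge|W|/2$ such that, for every $w\in W'$,
\begin{align*}
\sup\big\{\langle f,y_w\rangle ~:~ f\in\F,\ |\langle f,y_{w_j}\rangle|\le\gamma/20\text{ for all }j<2m\big\}\le\gamma .
\end{align*}
The set $\F$ is convex, and $f=0$ satisfies the finitely many constraints strictly. Lagrange duality therefore gives coefficients $a_j$ with
\begin{align*}
\Big\|y_w-\sum_ja_jy_{w_j}\Big\|+\frac{\gamma}{20}\sum_j|a_j|\le\gamma .
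\end{align*}
In particular $\sum_j|a_j|\le20$. Let $\Gamma$ be the linear map that sends the standard basis of $\R^{4m-1}$ to the vectors $0$ and $\pm20y_{w_j}$. Then $\|\Gamma v\|\le80r\|v\|_1$, and each $w\in W'$ has a probability vector $\lambda_w$ with
\begin{align}\label{eq:approx}
\|y_w-\Gamma\lambda_w\|\le\gamma .
\end{align}
Let $\Omega(\lambda)=\sum_i\lambda(i)\ln\lambda(i)$. Its values lie in an interval of length $\omega=\ln(4m)$. If $\lambda$ is a random probability vector with mean $\bar\lambda$, then $\E\Omega(\lambda)-\Omega(\bar\lambda)=\E\,\mathrm{KL}(\lambda\,\|\,\bar\lambda)$. By Pinsker's inequality,
\begin{align}\label{eq:convex}
\E\Omega(\lambda)-\Omega(\bar\lambda)\ge\frac{\E\|\Gamma\lambda-\Gamma\bar\lambda\|^2}{2(80r)^2}.
\end{align}

For a kernel ball we skip this step. The seminorm then comes from an inner product. Take $W'=W$, $\lambda_w=y_w$, $\Gamma$ the identity, and $\Omega(y)=\|y\|^2/(2(80r)^2)$. Then \eqref{eq:approx} and \eqref{eq:convex} hold, and on the convex hull of the $y_w$ we may take $\omega=1$.

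\medskip\noindent{\bf Step 2: a large subset on which every function is concentrated.}
For nonempty $U\subset W'$, let $\lambda_U$ be the average of $\lambda_w$ over $w\in U$. With $\Lambda=10^{10}\ln(8m^2+1)$, choose $U$ to maximize
\begin{align*}
\Psi(U)=\ln|U|+\Lambda\,\Omega(\lambda_U).
\end{align*}
Comparing with $W'$ gives $\ln|U|\ge\ln|W'|-\Lambda\omega$. Here $\Lambda\omega=O(\log^2n)$ in general, and $\Lambda\omega=O(\log n)$ for a kernel ball. So $|U|\ge8m$ if $C$ is large enough.

Let $\bar y=\Gamma\lambda_U$. Call $U'\subset U$ \emph{deviant} if $|U'|\ge|U|/(8m^2)$ and $\|\Gamma\lambda_{U'}-\bar y\|\ge\gamma$. Remove disjoint deviant sets from $U$ until the remainder $U_0$ contains none. This partitions $U$ into at most $8m^2+1$ parts.

We claim that $|U_0|>|U|/2$. Suppose not, and average $\Psi$ over the nonempty parts with weights proportional to their sizes. The first term of $\Psi$ falls by the entropy of the weights, and the second rises by \eqref{eq:convex}. So the average is at least
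\begin{align*}
\Psi(U)-\ln(8m^2+1)+\Lambda\cdot\frac12\cdot\frac{\gamma^2}{2(80r)^2}>\Psi(U),
\end{align*}
because $4\cdot32000^2<10^{10}$. This contradicts the choice of $U$.

Now fix $f\in\F$, and let $U'$ be the set of $w\in U_0$ with $\langle f,y_w-\bar y\rangle\ge2\gamma$. If $U'$ is nonempty, then $\|\Gamma\lambda_{U'}-\bar y\|\ge\gamma$ by \eqref{eq:approx}. Since $U'$ is not deviant, $|U'|<|U_0|/(4m^2)$. Applying this to $-f$ as well, for $w$ uniform on $U_0$ we get
\begin{align}\label{eq:conc}
\Pr\big[\,|\langle f,y_w-\bar y\rangle|\ge2\gamma\,\big]<\frac1{2m^2}.
\end{align}

\medskip\noindent{\bf Step 3: sampling the spikes.}
The vectors $y_w$ are $r$-separated, so at most one $w\in U_0$ has $\|y_w-\bar y\|<r/2$. Set $f_w=0$ for that exceptional point. For every other $w\in U_0$ choose $f_w\in\F$ with $\langle f_w,y_w-\bar y\rangle\ge r/4$.

Draw $z_0,\dots,z_n$ independently and uniformly from $U_0$. The exceptional point is drawn with probability at most $m/|U_0|\le1/4$. By \eqref{eq:conc} and independence, the probability that $|\langle f_{z_i},y_{z_j}-\bar y\rangle|\ge2\gamma=r/200$ for some $i\ne j$ is at most $1/2$. So there is an outcome in which neither happens. Claim~\ref{cla:offset} applies to it, with $r/4$ in place of $\gamma$ and with offsets $f_{z_i}(o)+\langle f_{z_i},\bar y\rangle$. It gives a spike system of size $n$, height $r/10$ and leak $1/8$, which is a contradiction.
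\end{proof}

\subsection{Proof of Lemma~\ref{lem:menu}}

As in \cite{was21,wwk21}, the signal decays geometrically toward the end of the episode. Those works obtain realizability by designing the feature vectors. Our features are given, so we design the transitions instead.

\begin{proof}
Index the spike system by $\{0,1,\dots,n\}$ and put $G_{ij}=g_i(z_j)/\gamma$. Thus $G_{ii}=1$ and $|G_{ij}|\le1/8$ for $i\ne j$. A \emph{menu} is a subset $S\subset\{0,\dots,n\}$ that contains $0$. For $\nu\in[0,1]^n$, draw a menu by including each $i\in[n]$ independently with probability $\nu_i$, and define
\begin{align*}
\Phi_i(\nu)=\E\Big[\max_{j\in S}G_{ij}\Big],\qquad i\in[n].
\end{align*}

We claim that for every $t\in[1/4,3/4]^n$ there is a $\nu$ with $\Phi(\nu)=t$ and $\min_i\nu_i\ge1/7$. The map $\Phi$ is continuous. By Brouwer's theorem, the map $\nu\mapsto\nu+t-\Phi(\nu)$, clipped coordinatewise to $[0,1]$, has a fixed point $\nu$. If $\nu_i=0$, then $t_i\le\Phi_i(\nu)\le1/8$. If $\nu_i=1$, then $t_i\ge\Phi_i(\nu)=1$. Both are impossible, so no coordinate is clipped and $\Phi(\nu)=t$. Finally, $1/4\le\Phi_i(\nu)\le\nu_i+(1-\nu_i)/8$ gives $\nu_i\ge1/7$.

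\medskip\noindent{\bf The MDP.}
The states are the menus, and the initial state is the full menu. The actions are $0,\dots,n$, and an action outside the current menu is treated as action $0$. Playing $j$ has feature $z_j$. Let $H'=\lceil H/2\rceil$ and $c_h=\min\{1,2^{H'-h}\}$. After $j$ is played at step $h<H$, the next menu is drawn using the vector $\nu$ given by the claim for
\begin{align*}
t_i=\frac12+\frac{c_h}{c_{h+1}}\,G_{ij}\,\I[i\ne j].
\end{align*}
This target lies in $[1/4,3/4]^n$ because $c_h/c_{h+1}\le2$. Let $\theta$ be uniform on $[n]$ and let $f_h^\theta=c_hg_\theta$. The transitions do not depend on $\theta$.

\medskip\noindent{\bf The rewards.}
For $h<H$ and $j\in S$, the mean reward defined in Lemma~\ref{lem:hide} is
\begin{align*}
r_h^\theta(S,j)=\gamma c_hG_{\theta j}-\gamma c_{h+1}t_\theta=-\frac{\gamma c_{h+1}}2+\gamma c_h\I[j=\theta].
\end{align*}
The leak has cancelled. At the last step, $|r_H^\theta|\le c_H=2^{-\lfloor H/2\rfloor}$. All means lie in $[-1,1]$. Condition (a) holds with $\bar r_h=-\gamma c_{h+1}/2$ for $h<H$, $\bar r_H=0$, and $\tau=\max\{1/n,2^{-\lfloor H/2\rfloor}\}$.

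\medskip\noindent{\bf The suboptimality.}
Call a step $h\le H'$ a \emph{miss} if $\theta$ is in the menu and is not played. A miss contributes at least $7\gamma/8$ to \eqref{eq:gap}. Let $e(\theta,\pi)$ be the expected fraction of the first $H'$ steps that are misses. For a fixed policy, the states and actions are independent of $\theta$. At each step, $\theta$ is therefore in the menu with probability at least $1/7$, and is played with probability at most $1/n\le1/14$. So (b) holds with $\Delta=7\gamma H'/8$ and $\mu=1/14$. Since $\Delta\mu/2\ge\gamma H/64$, Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dichotomy}}

The recursion below adapts the argument of Erd\H{o}s and Hajnal \cite{eh89}, combined with a clustering step as in \cite{fps19}, to real matrices.

\begin{proof}
Assume that (b) fails, and let $(z_i,g_i)$ be the given spike system. A \emph{tree of depth $0$} is any set of $R$ indices. A \emph{tree of depth $j$} is a disjoint union of two trees $I_0,I_1$ of depth $j-1$ such that:
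\begin{itemize}
\item for each $m\in I_0$, all the values $g_m(z_l)$ with $l\in I_1$ are within $\eta$ of one number in $[-1,1]$, which may depend on $m$;
\item the same holds with $I_0$ and $I_1$ exchanged.
\end{itemize}
A tree of depth $j$ consists of $2^j$ \emph{blocks} of $R$ indices.

\medskip\noindent{\bf Finding a tree.}
We show by induction on $j\le s$ that every index set $J$ with $|J|\ge(4k)^jB$ contains a tree of depth $j$. This is clear for $j=0$, so let $j\ge1$.

Call $l,l'\in J$ \emph{far} if $|g_m(z_l)-g_m(z_{l'})|>\eta$ for more than $|J|/B$ indices $m\in J$. There cannot be $k$ pairwise far indices. Indeed, $\lceil2B\ln k\rceil$ functions $g_m$, with $m$ drawn independently from $J$, fail to distinguish a given far pair with probability at most $k^{-2}$. A union bound over the pairs would then give (b).

Take a maximal pairwise far family, and assign to each $l\in J$ a member $\sigma(l)$ of the family that is not far from $l$. This divides $J$ into fewer than $k$ classes. Call an ordered pair $(m,l)\in J^2$ \emph{bad} if
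\begin{align*}
m=l,\qquad\text{or}\quad|g_m(z_l)-g_m(z_{\sigma(l)})|>\eta,\qquad\text{or}\quad|g_l(z_m)-g_l(z_{\sigma(m)})|>\eta .
\end{align*}
There are at most $|J|+2|J|^2/B\le3|J|^2/B$ bad pairs. The classes of size at least $|J|/(2k)$ cover at least half of $J$. So there are two such classes $C_0,C_1$, possibly equal, for which at most a fraction $12/B$ of $C_0\times C_1$ is bad.

By Markov's inequality, at least half of the indices $m\in C_0$ form bad pairs with at most a fraction $24/B$ of $C_1$. There are at least $|J|/(4k)$ such indices, so they contain a tree $I_0$ of depth $j-1$. Delete from $C_1$ every index that forms a bad pair with a member of $I_0$. This deletes at most a fraction $2^{s-1}R\cdot24/B=1/2$ of $C_1$. What remains is disjoint from $I_0$ and has size at least $|J|/(4k)$, so it contains a tree $I_1$ of depth $j-1$. No pair in $I_0\times I_1$ is bad, and $\sigma$ is constant on each of $I_0$ and $I_1$. Hence $I_0\cup I_1$ is a tree of depth $j$.

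\medskip\noindent{\bf Cancelling the leak.}
Take a tree of depth $s$ and one of its blocks $I$. The indices of the tree outside $I$ are partitioned into $s$ sibling subtrees. For $m\in I$, the function $g_m$ is within $\eta$ of a constant on the points of each sibling subtree. Split $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. Since $R>(3/\eta)^s$, there are distinct $m,m'\in I$ whose constants lie in the same interval for each of the $s$ subtrees.

The function $g=(g_m-g_{m'})/2\in\F$ then has $g(z_m)\ge7\gamma/16$, and $|g(z_l)|\le3\eta/2$ for every $l$ in another block. Scale $g$ so that $g(z_m)=\gamma/4$. The scaling factor is at most $4/7$, so the values on the other blocks become at most $\eta=2^{-s}\gamma/4$ in absolute value. One such pair $(z_m,g)$ from each block gives (a).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
Let $n=2^s$ and $H=s-1$. Assign distinct spikes $(z_w,g_w)$ to the $n-2$ nonempty binary strings $w$ of length at most $H$. The state at step $h$ is a string of length $h-1$. An action appends a bit, and its feature is $z_w$, where $w$ is the resulting string.

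Let $\theta$ be uniform on $\{0,1\}^H$. At every step use $f^\theta=\frac1s\sum_wg_w\in\F$, where the sum runs over the nonempty prefixes of $\theta$. Then
\begin{align*}
f^\theta(z_w)=\frac\gamma s\,\I[w\text{ is a prefix of }\theta]\pm\frac\gamma n .
\end{align*}
A string of length less than $H$ is a prefix of $\theta$ exactly when one of its two extensions is. So $|r_h^\theta|\le2/n$ for $h<H$. At the last step, $|r_H^\theta|\le1$ and $\E_\theta|r_H^\theta|\le2/(sn)+1/n\le2/n$. Thus (a) of Lemma~\ref{lem:hide} holds with $\bar r=0$ and $\tau=2/n$.

Let $e(\theta,\pi)$ be the probability that the first action differs from the first bit of $\theta$. Such an action loses at least $\gamma/s-2\gamma/n\ge\gamma/(2s)$. So (b) holds with $\Delta=\gamma/(2s)$ and $\mu=1/2$, and Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cube}}

We first extract an exponentially accurate copy of a Boolean cube. The counting argument follows \cite{abch97}.

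\begin{claim}\label{cla:cube}
Let $t=p^5$ and $\rho=\eta^2/20$. Under the hypothesis of Lemma~\ref{lem:cube}, there are $g_1,\dots,g_t\in\F$ and points $z_\sigma\in\Z$, one for each $\sigma\in\{\pm1\}^t$, with
$g_j(z_\sigma)=\rho\,(\sigma_j\pm2^{-p})$ for all $j$ and $\sigma$.
\end{claim}

\begin{proof}
Let $f_j$ be the given functions, and let $\xi=\rho2^{-p}$. Represent each of the given points by its vector of values $(f_j(z))_j$, rounded toward zero to multiples of $\xi$. Any two of these vectors differ by at least $\eta/2$ in some coordinate. A \emph{label} is a triple $(j,a,a')$, where $j$ is a coordinate and $a,a'\in[-1,1]$ are multiples of $\xi$ with $a'-a\ge\eta/2$. There are at most $2^p(3/\xi)^2\le2^{8p-1}$ labels. A set $X$ of vectors \emph{shatters} a set of labels with distinct coordinates if every way of choosing $a$ or $a'$ for each label agrees with some vector of $X$.

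We show by induction that any $2^{8pi}$ of our vectors shatter at least $2^i$ sets of labels. For $i=0$, the empty set is shattered. For $i\ge1$, split the set $X$ of vectors into pairs, and give each pair a label that records a coordinate where its two vectors differ by at least $\eta/2$. Some label $(j,a,a')$ is given to at least $2^{8p(i-1)}$ pairs. Let $X_a$ and $X_{a'}$ be the vectors in these pairs whose $j$-th coordinate is $a$ and $a'$, respectively. Each of them shatters at least $2^{i-1}$ sets, and none of these sets involves coordinate $j$. A set shattered by either is shattered by $X$. A set shattered by both is also shattered by $X$ after $(j,a,a')$ is added to it. So $X$ shatters at least $2^i$ sets.

Take $i=8p^6+1$, which is allowed because $8pi\le p^8$. There are at most $2^{8pt}<2^i$ sets with at most $t$ labels. So some set of $t+1$ labels is shattered. Renumber them as $(j,a_j,a_j')$ for $0\le j\le t$. Let $m_j=(a_j+a_j')/2$ and $\delta_j=(a_j'-a_j)/2\ge\eta/4$, and choose $a\in\{a_0,a_0'\}$ with $|a|\ge\eta/4$. For each $\sigma$ there is a point $z_\sigma$ with
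\begin{align*}
f_0(z_\sigma)=a\pm\xi,\qquad f_j(z_\sigma)=m_j+\sigma_j\delta_j\pm\xi\quad(j\in[t]).
\end{align*}
Let $g_j=\frac{\rho}{\delta_j}\big(f_j-\frac{m_j}{a}f_0\big)$. The absolute values of its two coefficients sum to at most $\frac{4\rho}{\eta}(1+\frac4\eta)\le1$. Hence $g_j\in\F$ and $g_j(z_\sigma)=\rho\sigma_j\pm\xi$.
\end{proof}

Next we describe deterministic dynamics together with a family of low-degree polynomials. This is a streamlined form of the construction of Weisz, Szepesv\'ari and Gy\"orgy \cite{wsg22}, and we verify the properties that we need.

Let $u(y)=1-y+y^2/2$. On $[0,1]$ this function decreases from $1$ to $1/2$. It is log-convex there, since $uu''-(u')^2=y-y^2/2\ge0$. A state is a triple $(c,w,L)$ with $c\in(0,1]$ and $w,L\subset[p]$. The initial state is $(1,\emptyset,\emptyset)$. There are $p+1$ actions:
\begin{itemize}
\item \emph{Add $j$} is legal if $j\notin L$, and leads to $(c,w,L\cup\{j\})$.
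\item \emph{Commit} is legal if $|L|\ge p/4$, and leads to $(c\cdot u(|L|/p),\ w\triangle L,\ \emptyset)$.
\end{itemize}
Every state has a legal action, and an illegal action is treated as a fixed legal one. Write $xa$ for the successor of state $x$ under action $a$. For $\theta\subset[p]$ and $x=(c,w,L)$, let $E=w\triangle\theta$ and define
\begin{align*}
U_\theta(x)=c\cdot u\Big(\frac{|L\cup E|}{p}\Big)\cdot u\Big(\frac{|L\setminus E|}{p}\Big)\in[0,1].
\end{align*}

\begin{claim}\label{cla:bellman}
If $|w\triangle\theta|\ge p/4$, then $\max_aU_\theta(xa)=U_\theta(x)$.
\end{claim}

\begin{proof}
Adding $j\in E$ leaves $U_\theta$ unchanged. Adding $j\notin E$ increases both arguments of $u$, so it decreases $U_\theta$. Committing gives the value $c\cdot u(|L|/p)\,u(|L\triangle E|/p)$. We have
\begin{align*}
|L|+|L\triangle E|=|L\cup E|+|L\setminus E|,
\end{align*}
and $|L\setminus E|$ is the smallest of these four numbers. By log-convexity, committing does not increase $U_\theta$. If $E\subset L$, it leaves $U_\theta$ unchanged.

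So no action increases $U_\theta$. If $E\not\subset L$, adding an element of $E\setminus L$ preserves it. If $E\subset L$, then $|L|\ge p/4$, so committing is legal and preserves it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Use the dynamics above with $H=p(p+1)$, and let $\mathcal S_h$ be the set of states reachable by $h-1$ actions. Let $\theta$ be a uniformly random subset of $[p]$.

\medskip\noindent{\bf The features.}
For fixed $x$, both $|L\cup E|$ and $|L\setminus E|$ are affine in the indicator vector of $\theta$. So $U_\theta(x)$ has degree at most $4$ in that vector, and its Fourier expansion is
\begin{align*}
U_\theta(x)=\sum_{I\subset[p],\,|I|\le4}\widehat U_I(x)\chi_I(\theta),\qquad\chi_I(\theta)=(-1)^{|I\cap\theta|},\qquad|\widehat U_I(x)|\le1 .
\end{align*}
There are at most $p^4$ sets $I$. We can thus assign distinct coordinates of the cube in Claim~\ref{cla:cube} to the pairs $(I,i)$ with $i\in[p]$. Using signed binary expansions, choose $\sigma(x)\in\{\pm1\}^t$ such that
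$\sum_{i=1}^p2^{-i}\sigma_{I,i}(x)=\widehat U_I(x)\pm2^{-p}$ for every $I$. Set
\begin{align*}
\psi_h(x,a)=z_{\sigma(xa)},\qquad f^\theta=\frac1{2p^4}\sum_{I}\sum_{i=1}^p2^{-i}\chi_I(\theta)\,g_{I,i},
\end{align*}
and use $f^\theta$ at every step. The absolute values of its coefficients sum to at most $1/2$. Hence $f^\theta\in\F$, $|f^\theta|\le1/2$, and the mean rewards in Lemma~\ref{lem:hide} lie in $[-1,1]$. By Claim~\ref{cla:cube},
\begin{align}\label{eq:embed}
q_h^\theta(x,a)=\frac{\rho}{2p^4}\,U_\theta(xa)\pm\rho2^{-p}.
\end{align}

\medskip\noindent{\bf The rewards.}
Fix $(h,x,a)$ and write $xa=(c,w,L)$. Suppose $h<H$. By Hoeffding's inequality, $|w\triangle\theta|\ge p/4$ with probability at least $1-e^{-p/8}$. In that case, Claim~\ref{cla:bellman} at the state $xa$ and \eqref{eq:embed} give $|r_h^\theta(x,a)|\le2^{1-p}$.

Suppose $h=H$. Any $p+1$ consecutive actions include a commit, so at least $p$ commits lead to $xa$. Hence $c\le u(1/4)^p=(25/32)^p\le e^{-p/8}$, and $|r_H^\theta(x,a)|\le e^{-p/8}+2^{-p}$. So (a) of Lemma~\ref{lem:hide} holds with $\bar r=0$ and $\tau=3e^{-p/8}$.

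\medskip\noindent{\bf The suboptimality.}
The first action adds some element $j$. Let $e(\theta,\pi)$ be the probability that $j\notin\theta$ if $\theta\ne\emptyset$, and let it be $0$ if $\theta=\emptyset$. Then $\E_\theta e(\theta,\pi)=1/2-2^{-p}\ge1/3$.

Adding an element of $\theta$ gives $U_\theta=u(|\theta|/p)$. Adding $j\notin\theta$ gives at most $u(|\theta|/p)\,u(1/p)$. The difference is at least $\frac12(1-u(1/p))\ge1/(4p)$. By \eqref{eq:embed}, the second choice loses at least $\rho/(8p^5)-\rho2^{1-p}\ge\rho/(10p^5)$. So (b) holds with $\Delta=\rho/(10p^5)$ and $\mu=1/3$.

For large $p$ we have $\Delta\mu/2=\eta^2/(1200p^5)>\eta^2/p^6$ and $\mu/\tau=e^{p/8}/9>2^{p/10}$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:duality}}\label{app:duality}

\begin{proof}
Let $\eta=10^{-5}/32$. Suppose that every member of a ball $\F$ is within $\eta$, uniformly on $\Z$, of one of $M$ given functions. We first show that for an absolute constant $C_1$ and all $H\ge1/\eta$,
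\begin{align}\label{eq:blocks}
\SC(\infty,H,8\eta H)\le C_1H^2M^{C_1}.
\end{align}
Split the horizon into at most $2\eta H$ blocks of length at most $L=1/\eta$, and fix the policy one block at a time, starting from the first. The candidates for a block are the at most $M^L$ policies that are greedy, at each step, for one of the $M$ functions. Estimate each candidate's total reward in the block from $4L^2M^L$ rollouts that follow the policy already fixed, and keep the best. Each estimate has variance at most $1/(4M^L)$, so the largest error has expectation at most $1/2$. The chosen candidate's block reward is therefore within $1$ of the best, in expectation.

The terms of \eqref{eq:gap} in a block $h,\dots,h'$ add up to $\E V_h^*(x_h)-\E V_{h'+1}^*(x_{h'+1})$ minus the expected block reward. Some candidate makes each of these terms at most $2\eta$. Since $|V^*|\le1$, the sum for the chosen candidate is larger by at most $3$ in expectation. The total expected suboptimality is at most $2\eta H+3\cdot2\eta H$, which proves \eqref{eq:blocks}.

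Now let $X\subset4Y$ be symmetric convex bodies. Take $\Z=X/4$ and let $\F=Y^\circ$ act on it by inner products. Then $D$ is the norm with unit ball $Y$. With $d=d(1/4)$, inequality \eqref{eq:cover} gives $\log N(X,Y)\le3d$. Also \eqref{eq:blocks} holds with $M=N(Y^\circ,4\eta X^\circ)$.

Suppose that \eqref{eq:kernel} holds for all balls. If $d$ exceeds a large constant, apply it with $\epsilon=1/4$ and $H=\lceil d\rceil$ to get $c2^{cd}\le C_1\lceil d\rceil^2M^{C_1}$. Hence in all cases $d\le C_2(1+\log M)$ for an absolute constant $C_2$. If $M=1$, then symmetry gives $Y^\circ\subset4\eta X^\circ$, so $X\subset Y$ and $N(X,Y)=1$. Therefore
\begin{align*}
\log N(X,Y)\le6C_2\log N(Y^\circ,4\eta X^\circ)\qquad\text{whenever }X\subset4Y .
\end{align*}
The reduction lemma of \cite[Proposition 12]{ams04}, as stated in \cite[Theorem 2.1]{milman07}, says the following for constants $a,b\ge1$. If $\log N(X,Y)\le b\log N(Y^\circ,X^\circ/a)$ for all symmetric convex bodies $X\subset4Y$, then $\log N(X,Y)\le b\log(48a)\log N(Y^\circ,X^\circ/(8a))$ for all symmetric convex bodies $X$. This yields the duality conjecture.
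\end{proof}

\end{document}
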